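# LP extreme points for traveling salesman and survivable network design problems without laminar families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that every nonzero extreme point of the cut LP for an integer-valued weakly supermodular function has an edge of value at least $\frac12$, and an edge of value $1$ if the function is even-valued. This covers the Survivable Network Design Problem (SNDP) and the Symmetric Traveling Salesman Problem (STSP). Earlier proofs construct a laminar basis of tight cuts and then count over it. We replace both steps by one induction, which splits a vertex set in two. The same induction gives an edge of value at least $\frac12$ in every nonzero extreme point of the set-pair LP for the element-connectivity SNDP.

*Keywords:* Extreme points; Iterative rounding; Survivable network design; Traveling salesman; Uncrossing

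## 1. Introduction

This note concerns two problems on an undirected graph $G=(V,E)$ with edge costs. The Survivable Network Design Problem (SNDP) specifies an integer $r_{uv}\ge 0$ for each pair of vertices, and asks for a cheapest subgraph joining each pair $u,v$ by $r_{uv}$ edge-disjoint paths. The Symmetric Traveling Salesman Problem (STSP) asks for a cheapest cycle through all the vertices.

Nagarajan, Ravi and Singh [7] derived the following two results from one theorem on a linear program (LP) that generalizes the standard relaxations of both problems. Section 2 gives a new proof of that theorem.

**Theorem 1.1.** *Every nonzero extreme point $x$ of the cut relaxation of the SNDP has an edge $e$ with $x_e\ge\frac12$.*

**Theorem 1.2.** *Every extreme point $x$ of the subtour relaxation of the STSP has an edge $e$ with $x_e=1$.*

Theorem 1.1 is due to Jain [6] and underlies his 2-approximation algorithm. The condition $x\neq0$ is implicit in [7], and holds as soon as some requirement is positive. Theorem 1.2 is due to Boyd and Pulleyblank [2], whose stronger result gives three such edges.

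In the *element-connectivity* SNDP, requirements are given only between vertices of a terminal set $U\subseteq V$. The paths joining a pair may share terminals, but not edges or other vertices. Section 3 applies our argument to this problem.

**Theorem 1.3.** *Every nonzero extreme point $x$ of the set-pair relaxation of the element-connectivity SNDP has an edge $e$ with $x_e\ge\frac12$.*

Fleischer, Jain and Williamson [5] proved this theorem; see also Cheriyan, Vempala and Vetta [4]. Chekuri and Rukkanchanunt [3] obtain the resulting 2-approximation without set-pairs, through a reduction to hypergraphs.

The proofs of Theorem 1.1 in [3,6,7] have two stages. The first uses repeated uncrossing to show that the tight cuts have a laminar basis. The second counts over the forest of that basis. Nagarajan et al. [7] shortened the second stage with fractional tokens, following Bansal, Khandekar and Nagarajan [1]. Chekuri and Rukkanchanunt [3] replaced the tokens by an induction: a member $S$ of the laminar basis contains at most $|E(S)|+x(\delta(S))$ members. Both proofs take the first stage from [6], and both classify the edges by their position relative to a set and all its children.

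Our observation is that $|E(S)|+x(\delta(S))$ bounds the rank of *all* the tight cuts inside an *arbitrary* set $S$, provided that $0<x_e<\frac12$ for all $e$. Since $S$ need not be tight, the induction can split it into a maximal tight proper subset and the remainder. This removes the laminar basis, the forest and the tokens, and the edge counting reduces to the single identity (1) below.

Three ingredients come from earlier work. The uncrossing of two tight sets is standard [6], and we include its proof. The bounding quantity is that of [3]. The use of integrality to turn a positive surplus into a full unit is as in [7].

**Notation.** For $F\subseteq E$, let $\chi(F)\in\{0,1\}^E$ be its incidence vector and let $x(F)=\sum_{e\in F}x_e$. We write $E(S)$ for the edges with both ends in $S$, and $E(S,T)$ for the edges between disjoint sets $S$ and $T$. Put $\delta(S)=E(S,V\setminus S)$ and $\chi_S=\chi(\delta(S))$. Parallel edges are allowed, and a maximum over an empty set of requirements is $0$.

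## 2. The STSP and the edge-connectivity SNDP

A function $f:2^V\to\mathbb Z$ with $f(\emptyset)=f(V)=0$ is *weakly supermodular* if all $R,T\subseteq V$ satisfy

$$f(R)+f(T)\le f(A)+f(B)\quad\text{for } (A,B)=(R\cap T,\,R\cup T)\ \text{ or for }\ (A,B)=(T\setminus R,\,R\setminus T).$$

Given such a function and a set $W\subseteq V$, the LP of [7] has the constraints

$$\text{(LP)}\qquad
\begin{aligned}
x(\delta(S))&\ge f(S) &&\forall\, S\subseteq V,\\
x(\delta(\{v\}))&= f(\{v\}) &&\forall\, v\in W,\\
0\le x_e&\le 1 &&\forall\, e\in E.
\end{aligned}$$

The cut relaxation of the SNDP has $W=\emptyset$ and $f(S)=\max_{u\in S,\,v\notin S}r_{uv}$, the standard example of a weakly supermodular function [6]. The subtour relaxation of the STSP has $W=V$ and the same $f$ with all $r_{uv}=2$. Theorems 1.1 and 1.2 are therefore special cases of the following.

**Theorem 2.1** ([7, Theorem 2.1]). *Let $f$ be weakly supermodular, and let $x\ne0$ be an extreme point of* (LP).

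A. *Some edge $e$ has $x_e\ge\frac12$.*

B. *If all values of $f$ are even, then some edge $e$ has $x_e=1$.*

For the next two lemmas, fix a feasible $x$ with $0<x_e<\frac12$ for all $e\in E$. Call a set $R$ *tight* if $x(\delta(R))=f(R)$. For every $S\subseteq V$, define

$$L(S)=\operatorname{span}\{\chi_R : R\subseteq S,\ R\text{ tight}\},\qquad \varphi(S)=|E(S)|+x(\delta(S)).$$

If $S$ is tight, then $\varphi(S)$ is an integer. For any $T\subseteq S$,

$$\varphi(S)-\varphi(T)-\varphi(S\setminus T)=\sum_{e\in E(T,\,S\setminus T)}(1-2x_e),\tag{1}$$

and every term on the right is positive.

**Lemma 2.2** (uncrossing). *If $R$ and $T$ are tight, then there is a tight set $B\in\{R\cup T,\ R\setminus T\}$ with $\chi_R-\chi_B\in L(T)$.*

**Proof.** Take $(A,B)$ from the definition of weak supermodularity. In both cases $A\subseteq T$, and $\chi_A+\chi_B\le\chi_R+\chi_T$ holds edge by edge. Hence

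$$f(A)+f(B)\le x\cdot(\chi_A+\chi_B)\le x\cdot(\chi_R+\chi_T)=f(R)+f(T)\le f(A)+f(B).$$

Equality holds throughout. So $A$ and $B$ are tight and, since $x$ is positive, $\chi_A+\chi_B=\chi_R+\chi_T$. Thus $\chi_R-\chi_B=\chi_A-\chi_T\in L(T)$. □

**Lemma 2.3.** *Every $S\subseteq V$ satisfies $\dim L(S)\le\varphi(S)$, and equality implies $\chi_S\in L(S)$.*

**Proof.** We use induction on $|S|$. We first find a subspace $M$ such that

(a) $L(S)=M+\mathbb R\chi_S$ if $S$ is tight, and $L(S)=M$ otherwise;

(b) $\dim M\le\varphi(S)$, and equality implies $\chi_S\in M$.

If $S$ has no nonempty tight proper subset, then $M=\{0\}$ works, because $\varphi(S)=0$ forces $\chi_S=0$. Otherwise let $T$ be a maximal such subset, and put

$$M=L(T)+L(S\setminus T)\subseteq L(S).$$

For a tight $R\subseteq S$, the tight set $B$ of Lemma 2.2 either lies in $S\setminus T$ or, by maximality, equals $T$ or $S$. This gives (a). By induction and (1),

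$$\dim M\le\dim L(T)+\dim L(S\setminus T)\le\varphi(T)+\varphi(S\setminus T)\le\varphi(S).$$

If equality holds throughout, then $\chi_T,\chi_{S\setminus T}\in M$ by induction, and no edge joins $T$ to $S\setminus T$ by (1). Then $\chi_S=\chi_T+\chi_{S\setminus T}\in M$. This gives (b).

If $L(S)=M$, then (b) is the lemma. Otherwise $S$ is tight and $\chi_S\notin M$, so $\dim M<\varphi(S)$. As $\varphi(S)$ is an integer, $\dim L(S)=\dim M+1\le\varphi(S)$. Also $\chi_S\in L(S)$, since $S$ is tight. □

**Proof of Theorem 2.1 (A).** Suppose that all $x_e<\frac12$. Delete the edges of value $0$. Then $x$ remains an extreme point, $E\neq\emptyset$, and the lemmas apply. No bound $0\le x_e\le1$ is tight, and each degree equation is a tight cut constraint. So the vectors $\chi_R$ of the tight sets span $\mathbb R^E$.

Let $T$ be maximal among the tight sets with $\delta(T)\ne\emptyset$. For any tight $R$, the set $B$ of Lemma 2.2 lies in $V\setminus T$, equals $T$, or has $\chi_B=0$. Hence $\mathbb R^E=L(T)+L(V\setminus T)$. Lemma 2.3 and (1) now give the contradiction

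$$|E|\le\varphi(T)+\varphi(V\setminus T)<\varphi(V)=|E|.\qquad\square$$

**Proof of Theorem 2.1 (B).** Suppose that all $x_e<1$. Then $x$ is determined by tight cut constraints and equations $x_e=0$. Halving these shows that $x/2$ is a nonzero extreme point of (LP) for the function $f/2$, which is integer-valued and weakly supermodular. All coordinates of $x/2$ are below $\frac12$, contradicting (A). □

## 3. The element-connectivity SNDP

We now run the same argument on set-pairs. A *set-pair* is an ordered pair $S=(S^+,S^-)$ of disjoint subsets of $V$. Its *reverse* is $\bar S=(S^-,S^+)$. Put $\delta(S)=E(S^+,S^-)$ and $\chi_S=\chi(\delta(S))$. Write $R\le S$ if $R^+\subseteq S^+$ and $R^-\supseteq S^-$. The meet and join in this order are

$$R\wedge T=(R^+\cap T^+,\ R^-\cup T^-),\qquad R\vee T=(R^+\cup T^+,\ R^-\cap T^-),$$

and we define $R\setminus T=R\wedge\bar T$.

Let $\mathcal F$ be a family of set-pairs. A function $f:\mathcal F\to\mathbb Z$ is *weakly two-supermodular* [5] if, for all $R,T\in\mathcal F$, there is $T'\in\{T,\bar T\}$ such that $R\wedge T'$ and $R\vee T'$ belong to $\mathcal F$ and

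$$f(R)+f(T)\le f(R\wedge T')+f(R\vee T').$$

The corresponding LP has the constraints

$$(\mathrm{LP}_{\mathrm{pair}})\qquad x(\delta(S))\ge f(S)\quad\forall\,S\in\mathcal F,\qquad\quad 0\le x_e\le1\quad\forall\,e\in E.$$

In the relaxation of the element-connectivity SNDP [5], $\mathcal F$ consists of the set-pairs with $U\subseteq S^+\cup S^-$, and

$$f(S)=\max\{r_{uv}:u\in S^+\cap U,\ v\in S^-\cap U\}-|V\setminus(S^+\cup S^-)|.$$

This family is closed under reversal, meet and join. The first term of $f$ is the symmetric, weakly supermodular SNDP function on the ground set $U$, evaluated at $S^+\cap U$. The second term has the same sum on $R,T$ as on $R\wedge T',R\vee T'$. So $f$ is weakly two-supermodular, and Theorem 1.3 follows from the next result.

**Theorem 3.1** ([5]; [7, Theorem 3.1]). *If $f$ is weakly two-supermodular, then every extreme point $x\neq0$ of $(\mathrm{LP}_{\mathrm{pair}})$ has an edge $e$ with $x_e\ge\frac12$.*

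For the next three lemmas, fix a feasible $x$ with $0<x_e<\frac12$ for all $e$. Call $R$ *tight* if $R$ or $\bar R$ is a member of $\mathcal F$ whose constraint holds with equality. For every set-pair $S$, let $L(S)=\operatorname{span}\{\chi_R:R\le S,\ R\text{ tight}\}$ and $\varphi(S)=\sum_{e\in E}w_S(e)$, where

$$w_S(e)=\begin{cases}0&\text{if $e$ has no end in $S^+$},\\ x_e&\text{if $e\in\delta(S)$},\\ 1&\text{if $e$ has an end in $S^+$ and none in $S^-$}.\end{cases}$$

As before, $\varphi(S)$ is an integer when $S$ is tight, and $\varphi(S)=0$ forces $\chi_S=0$. The first two lemmas take the place of Lemma 2.2 and of (1).

**Lemma 3.2.** *If $R$ and $T$ are tight, then there is a tight $B\in\{R\vee T,\ R\setminus T\}$ with $\chi_R-\chi_B\in L(T)$.*

**Proof.** We claim that one of the two couples

$$\{R\wedge T,\ \bar R\wedge\bar T\},\qquad\{\bar R\wedge T,\ R\wedge\bar T\}$$

consists of tight set-pairs whose vectors sum to $\chi_R+\chi_T$. Reversing $R$ or $T$ does not change this claim. We may thus assume that $R,T\in\mathcal F$ and that their constraints hold with equality.

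Take $T'$ from the definition of weak two-supermodularity. An edge in $\delta(R\wedge T')$ or $\delta(R\vee T')$ lies in $\delta(R)$ or $\delta(T)$, and an edge in both of the former lies in both of the latter. So $\chi_{R\wedge T'}+\chi_{R\vee T'}\le\chi_R+\chi_T$. The chain of inequalities in Lemma 2.2 shows that this is an equality and that $R\wedge T'$ and $R\vee T'$ are tight. The reverse of $R\vee T'$ is the partner of $R\wedge T'$ in its couple, so the claim holds.

In each couple, the first member $A$ satisfies $A\le T$, and the second is, up to reversal, some $B\in\{R\vee T,\ R\setminus T\}$. For the couple given by the claim, $\chi_R-\chi_B=\chi_A-\chi_T\in L(T)$. □

**Lemma 3.3.** *If $T\le S$, then $\varphi(T)+\varphi(S\setminus T)\le\varphi(S)$, and equality implies $\chi_S=\chi_T+\chi_{S\setminus T}$.*

**Proof.** Let $D=S\setminus T=(S^+\cap T^-,\ S^-\cup T^+)$. Since $T,D\le S$, the definition of the weights gives $w_T,w_D\le w_S$. If $w_T(e)$ and $w_D(e)$ are both positive, then $e$ joins $T^+$ to $D^+$, and

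$$w_T(e)+w_D(e)=2x_e<1=w_S(e).$$

Summing over the edges proves the inequality. If equality holds, then for each edge $e$ one of $w_T(e),w_D(e)$ is $0$ and the other is $w_S(e)$. An edge lies in a cut exactly when its weight is $x_e$, so $\chi_S=\chi_T+\chi_D$. □

**Lemma 3.4.** *Every set-pair $S$ satisfies $\dim L(S)\le\varphi(S)$, and equality implies $\chi_S\in L(S)$.*

**Proof.** We use induction along $\le$. It suffices to find $M$ satisfying (a) and (b) from the proof of Lemma 2.3, since the last paragraph of that proof then applies unchanged.

If no tight $T<S$ has $T^+\ne\emptyset$, take $M=\{0\}$. Otherwise choose a maximal such $T$. Then $S\setminus T<S$, and we put $M=L(T)+L(S\setminus T)$. For a tight $R\le S$, the set-pair $B$ of Lemma 3.2 satisfies $B\le S\setminus T$ or, by maximality, equals $T$ or $S$. This gives (a).

By induction and Lemma 3.3, $\dim M\le\varphi(T)+\varphi(S\setminus T)\le\varphi(S)$. If equality holds, the same two statements give $\chi_T,\chi_{S\setminus T}\in M$ and $\chi_S=\chi_T+\chi_{S\setminus T}$. This gives (b). □

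**Proof of Theorem 3.1.** Suppose that all $x_e<\frac12$, and delete the edges of value $0$. As in Section 2, $E\neq\emptyset$ and the vectors of the tight set-pairs span $\mathbb R^E$.

Let $T$ be maximal among the tight set-pairs with $\delta(T)\neq\emptyset$. For any tight $R$, the set-pair $B$ of Lemma 3.2 satisfies $B\le\bar T$, equals $T$, or has $\chi_B=0$. Hence $\mathbb R^E=L(T)+L(\bar T)$.

For $S=(V,\emptyset)$ we have $S\setminus T=\bar T$ and $\chi_S=0\ne\chi_T+\chi_{\bar T}$. Lemmas 3.4 and 3.3 therefore give the contradiction

$$|E|\le\varphi(T)+\varphi(\bar T)<\varphi(S)=|E|.\qquad\square$$
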